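# THE ALGEBRAIC DEGREE OF SMOOTHED ℓ₁ PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far from rational the solution of a linear ℓ₁ problem becomes when $|z|$ is replaced by a real-analytic convex kernel with algebraic derivative. For generic row scalings and nondegenerate data, we count the complex solutions of the optimality conditions in terms of the kernel's behaviour at infinity and the matroid of the problem. Suppose further that the $m\times n$ matrix is connected and has $\tau$ bases, and that the right-hand side is generic. Then the kernel $\sqrt{1+z^2}$ gives a minimizer of degree $2^{m-1}\tau$, whose Galois group is the full symmetric group if $m\ge3$. No kernel of our class that satisfies the assumption of the Ben-Tal–Teboulle error bound has smaller degree. If $m\ge n+2$, only translates and rescalings of $\sqrt{1+z^2}$ attain this minimum.

## 1. INTRODUCTION

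Ben-Tal and Teboulle [3] smooth a recession function $g0^+$ by passing to $\varepsilon g(\cdot/\varepsilon)$. Under their assumption (A), that $g\ge g0^+$, the smoothed minimizer is within $\varepsilon g(0)$ of optimal. Their first example, which goes back to El-Attar et al. [6], treats the ℓ₁ norm with the kernel $\sqrt{1+z^2}$. A linear ℓ₁ problem with rational data has a rational solution, whereas this smoothed solution is only algebraic. What is its degree, and does another kernel satisfying (A) give a simpler solution?

We answer both questions for separable real-analytic kernels with algebraic derivative. Section 2 describes this class. In Section 3 we count the complex solutions of the optimality conditions. In Section 4 we show that, for connected matrices and generic data, $\sqrt{1+z^2}$ has the least degree under (A), and that (A) costs exactly a factor $2^{n-1}$. Section 5 determines the Galois group for this kernel. Analyticity is needed, since a piecewise quadratic kernel gives piecewise rational minimizers.

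The closest earlier work is that of De Loera, Sturmfels and Vinzant [5], who express the degree of the logarithmic central curve as a matroid invariant. Degrees have also been computed for entropic regularization [11], for $p$-norm distances [9] and for reciprocal linear spaces [4]. Here both the kernel and the matroid are allowed to vary. The appearance of bases reflects the multidegrees found by Ardila and Boocher [1]. The number $2^m\binom mn$ occurs in Gesmundo and Meroni [7] as a degree bound for sums of generic discs. Unsolvability by radicals was proved for the Fermat–Weber problem by Bajaj [2]. Section 5 follows the strategy of Harris [8]: prove double transitivity, then find a transposition.

Throughout, $A$ is a real $m\times n$ matrix of rank $n$ with rows $a_i^T$. We put $L=A\mathbb C^n$ and $L^\perp=\ker A^T$, and $\langle\cdot,\cdot\rangle$ is the bilinear pairing. A *basis* is a set of $n$ indices of independent rows, and $\tau(A)$ is the number of bases. *Circuits* and *cocircuits* are the nonzero vectors of minimal support in $L^\perp$ and $L$ respectively. For an index set $S$, the projections of $L$ and $L^\perp$ to $\mathbb C^S$ have dimensions $\operatorname{rk}S$ and $\operatorname{rk}^*S=|S|-n+\operatorname{rk}S^c$. Put

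$$\lambda(S)=\operatorname{rk}S+\operatorname{rk}S^c-n=\operatorname{rk}S+\operatorname{rk}^*S-|S|.$$

The matrix is *connected* if $m\ge2$ and $\lambda(S)\ge1$ for every nonempty proper $S$. This says that the problem does not split into independent subproblems. In that case no coordinate vanishes identically on $L$ or on $L^\perp$, and a diagonal matrix preserving $L^\perp$ is scalar. "Generic" means outside a proper algebraic subset.

## 2. THE SMOOTHED PROBLEM

A *kernel* is a convex real-analytic function $\varphi$ on $\mathbb R$ such that $(\varphi0^+)(z)=|z|$ and $\varphi'$ is algebraic. We consider

$$(P_\varepsilon)\qquad \min_{x\in\mathbb R^n}\ \varepsilon\sum_{i=1}^m\varphi\big(f_i(x)/\varepsilon\big),\qquad f_i(x)=w_i(a_i^Tx-b_i),$$

with nonzero row scalings $w_i$. The assumption of [3] reads

$$(A)\qquad \varphi(z)\ge|z|\quad\text{for all }z.$$

The minimizer $x_\varepsilon$ exists and is unique. We write $\deg(\varphi,A)$ for the degree over $\mathbb C(w,b)$ of the field generated by its coordinates. Replacing $w$ by $w/\varepsilon$, we may take $\varepsilon=1$.

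Let $\bar C$ be the compact Riemann surface of the algebraic function $y=\varphi'(z)$. An *end* is a point $e\in\bar C$ at which $z$ or $y$ has a pole. The two pole orders are denoted by $\alpha(e)$ and $\beta(e)$, with the value $0$ when there is no pole. An end is

- *horizontal*, of *height* $y(e)$, if $\beta(e)=0$;
- *vertical* if $\alpha(e)=0$;
- *oblique*, of *slope* $\beta(e)/\alpha(e)$, otherwise.

Removing the ends leaves an affine curve $C$. For $t\in C^m$ we write $z_i=z(t_i)$, $y_i=y(t_i)$, $r_i=z_i/w_i$ and $\eta_i=w_iy_i$. We study the system

$$(2.1)\qquad r+b\in L,\qquad \eta-c\in L^\perp .$$

For $c=0$ this is the complex form of the primal-dual relations of [3, Theorem 4.5], and $x$ is recovered from $Ax=r+b$. A nonzero $c$ corresponds to a linear term in the objective.

**2.1. EXAMPLE.** Let $\varphi(z)=\sqrt{1+z^2}$. Then $C=\{(z,s):s^2=1+z^2,\ s\ne0\}$ and $y=z/s$. There are two horizontal ends, of heights $\pm1$, and two vertical ends, at $z=\pm\sqrt{-1}$. All poles are simple.

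**2.2. EXAMPLE.** Let $\varphi(z)=\sqrt{1+z^2}-\log(1+\sqrt{1+z^2})$, whose conjugate is a logarithmic barrier. Here (A) fails and $z=2y/(1-y^2)$. There are two horizontal ends, of heights $\pm1$, and one vertical end. All poles are simple.

**2.3. EXAMPLE.** The relation $z=(y+y^3)/\sqrt{1-y^2}$ defines a kernel that satisfies (A) for a suitable $\varphi(0)$. It has two horizontal ends with $\alpha=1$ and two oblique ends with $(\alpha,\beta)=(2,1)$.

## 3. DEGREE ANALYSIS

Near each end fix a coordinate $u$ with a simple pole there, such that $z=u^\alpha$ if $\alpha>0$. If $\beta>0$, then $y=\gamma u^\beta(1+o(1))$ with $\gamma\ne0$. For ends $e_i$ we write $\alpha_i,\beta_i,\gamma_i$ for these constants.

**3.1. LEMMA.** *Let $I$ be a nonempty index set, let $P\subset\mathbb C^I$ be a subspace, and let $e_i$, $i\in I$, be oblique ends of a common slope. For generic $w$ there is no pair $(\rho,\theta)\in P\times P^\perp$ with all entries nonzero and*

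$$(3.1)\qquad \theta_i^{\alpha_i}=\gamma_i^{\alpha_i}w_i^{\alpha_i+\beta_i}\rho_i^{\beta_i},\qquad i\in I.$$

*Proof.* The space $P\times P^\perp$ has dimension $|I|$. Fix $j\in I$. The quotients $\theta_i^{\alpha_i}/\rho_i^{\beta_i}$ are invariant under $(\rho,\theta)\mapsto(\xi^{\alpha_j}\rho,\xi^{\beta_j}\theta)$ for $\xi\in\mathbb C^*$. They therefore range over a set of dimension less than $|I|$, and they determine $w_I$ up to finitely many choices. □

**3.2. THEOREM.** *Let $w\in(\mathbb C^*)^m$ be generic, or arbitrary if there are no oblique ends. Suppose that*

$$(R)\qquad \sum_ik_i\big(b_i+z(e_i)/w_i\big)\ne0,\qquad \sum_i\rho_i\big(c_i-w_iy(e'_i)\big)\ne0$$

*for all circuits $k$, cocircuits $\rho$, vertical ends $e_i$ and horizontal ends $e_i'$. Then the number of solutions of (2.1), counted with multiplicity, is*

$$(3.2)\qquad N(\varphi,A)=\sum_{(e_1,\dots,e_m)}\ \max_{B}\ \prod_{i\in B}\beta(e_i)\prod_{j\notin B}\alpha(e_j).$$

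*The sum is over all $m$-tuples of ends and the maximum is over all bases. In particular, (3.2) applies to $c=0$ and generic $(w,b)$ if no horizontal end has height $0$.*

*Proof.* We deform the system into a collection of monomial systems, one for each tuple of ends.

Choose disjoint punctured discs $\{|u|>R_0\}$ about the ends. On each, $v=(1-R_0/|u|)u$ is an orientation-preserving homeomorphism onto $\mathbb C^*$. On the disc put $z^0=v^\alpha$ if $\alpha>0$, and $y^0=\gamma v^\beta$ if $\beta>0$. In all other cases, and outside the discs, let these functions be zero. They are continuous on $C$. For $\sigma\in[0,1]$ consider (2.1) with $z,y$ replaced by

$$z^\sigma=\sigma z+(1-\sigma)z^0,\qquad y^\sigma=\sigma y+(1-\sigma)y^0 .$$

The leading terms at the poles do not change, and the finite limits at the ends are multiplied by $\sigma$. Let $(R_\sigma)$ be condition (R) for these limits.

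*Step 1: no solution escapes.* Take a sequence of solutions along which $(\sigma,b,c)$ converges to a point satisfying $(R_\sigma)$. Passing to subsequences freely, assume that every $t_i$ converges in $\bar C$. We claim that no limit is an end.

Suppose first that $R=\|r\|\to\infty$. Then $r/R\to\rho\in L\setminus\{0\}$. For $i$ in the support $S$ of $\rho$, the point $t_i$ tends to a horizontal or oblique end $e_i$. Let $L_S$ consist of the vectors of $L$ supported in $S$. We have

$$(3.3)\qquad \langle\rho',\eta-c\rangle=0\quad\text{for all }\rho'\in L_S.$$

If all these ends are horizontal, a cocircuit $\rho'\in L_S$ contradicts $(R_\sigma)$ in the limit. Otherwise let $\mu>0$ be their largest slope, attained on $I\subset S$. Then $\eta_i/R^\mu$ tends to $0$ on $S\setminus I$, and on $I$ it tends to numbers $\theta_i$ satisfying (3.1). By (3.3), $\theta$ is orthogonal to the projection of $L_S$ to $\mathbb C^I$. This contradicts Lemma 3.1, of which only finitely many instances are needed.

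Suppose next that $r$ is bounded and $\|\eta\|\to\infty$. A limit of $\eta/\|\eta\|$ lies in $L^\perp$, and on its support the $t_i$ tend to vertical ends. A circuit $k$ with support in that set satisfies $\langle k,r+b\rangle=0$, which again contradicts $(R_\sigma)$. This proves the claim. When there are no oblique ends, the same argument allows $w$ to vary along the sequence, with a limit in $(\mathbb C^*)^m$.

It follows that the map $t\mapsto(-r,\eta)$ from $C^m$ to $\mathbb C^m/L\times\mathbb C^m/L^\perp$ is proper over the set defined by (R). That set is a complement of hyperplanes, hence connected. The fibres over it are compact affine varieties, hence finite. The count is therefore constant there, and it equals the Brouwer degree.

Choose $(b,c)$ satisfying $(R_\sigma)$ for all $\sigma\in[0,1]$, which excludes a null set. By homotopy invariance we may compute the degree at $\sigma=0$. After excluding a further null set, every solution at $\sigma=0$ has all $t_i$ in the discs and is nondegenerate in the variables $v_i$. The degree is then the sum, over tuples of ends, of the number of solutions $v\in\mathbb C^m$ of (2.1) with

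$$r_i=v_i^{\alpha_i}/w_i\quad(r_i=0\text{ if }\alpha_i=0),\qquad \eta_i=w_i\gamma_iv_i^{\beta_i}\quad(\eta_i=0\text{ if }\beta_i=0).$$

*Step 2: the monomial systems.* Fix a tuple, and let $H,V,O$ be the sets of indices of its horizontal, vertical and oblique ends. If $V$ supports a circuit or $H$ supports a cocircuit, there is no solution by $(R_0)$. The maximum in (3.2) is then also zero.

Otherwise the maximum is positive, and a maximizing basis satisfies $V\subset B\subset H^c$. Write $a_j=\sum_{i\in B}M_{ji}a_i$ for $j\notin B$. The system becomes

$$r_j-\sum_{i\in B}M_{ji}r_i=\text{const}\quad(j\notin B),\qquad \eta_i+\sum_{j\notin B}M_{ji}\eta_j=\text{const}\quad(i\in B).$$

A variable indexed by $H$ or $V$ occurs only in its own equation. These variables contribute the factor $\prod_H\alpha_j\prod_V\beta_i$.

For $i\in O$ give $v_i$ the weight $1/\alpha_i$, and put $\mu_i=\beta_i/\alpha_i$. If $i,j\in O$ and $M_{ji}\ne0$, then exchanging $i$ for $j$ gives a basis, so $\mu_j\le\mu_i$ by maximality. Thus equation $j\in O\setminus B$ has weighted degree $1$, and equation $i\in O\cap B$ has weighted degree $\mu_i$.

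Suppose that the leading forms of these equations have a common zero $v_O\ne0$. Let $\mu$ be the largest slope on its support, and let $J=\{i\in O:\mu_i=\mu\}$. Then $r_J$ lies in the graph of the submatrix of $M$ indexed by $J$, and $\eta_J$ is orthogonal to that graph. The two vectors have the same support $I$ and satisfy (3.1) on it. This contradicts Lemma 3.1, applied to the vectors of the graph supported in $I$.

So the leading forms vanish together only at the origin. By the weighted Bézout theorem, the number of solutions is the product of the degrees divided by the product of the weights. This is $\prod_{O\cap B}\beta_i\prod_{O\setminus B}\alpha_j$, and (3.2) follows. □

**3.3. EXAMPLE.** In Example 2.1 a tuple contributes $1$ if its vertical ends are indexed by a basis, and $0$ otherwise. Hence

$$N(\varphi,A)=2^m\tau(A).$$

For real data and $c=0$, this holds for every $\varepsilon>0$ provided that $\langle k,b\rangle\ne0$ for all circuits and $\sum\pm w_i\rho_i\ne0$ for all cocircuits and all signs. In Example 2.2 the count is $2^{m-n}\tau(A)$.

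**3.4. EXAMPLE.** In Example 2.3 a tuple whose oblique ends are indexed by $S$ contributes $2^{|S|-n}$ if $S$ contains a basis, and $0$ otherwise. Hence $N(\varphi,A)=2^m\,T_A(1,3)$, where

$$T_A(X,Y)=\sum_S(X-1)^{n-\operatorname{rk}S}(Y-1)^{|S|-\operatorname{rk}S}$$

is the Tutte polynomial.

**3.5. REMARK.** The proof uses only that $z$ and $y$ are nonconstant meromorphic functions. Theorem 3.2 therefore covers every nonlinear loss with algebraic derivative, convex or not. For a curve with just two ends, both oblique and with $\beta_1/\alpha_1>\beta_2/\alpha_2$, it gives $\beta_1^n\alpha_2^{m-n}\,T_A(1+\beta_2/\beta_1,\,1+\alpha_1/\alpha_2)$.

## 4. THE KERNEL OF LEAST DEGREE

From now on $A$ is connected, $c=0$ and $d=2m-n$. Changing $b$ by an element of $L$ only translates $x$. The solution sets of (2.1) are thus the fibres of

$$\pi:\ T=\{(t,w)\in C^m\times(\mathbb C^*)^m:\eta\in L^\perp\}\longrightarrow(\mathbb C^*)^m\times\mathbb C^m/L,\qquad \pi(t,w)=(w,-r).$$

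The target has dimension $d$. Let $\Gamma$ be the finite group of those $\zeta\in\mathbb C^*$ for which $(z,y)\mapsto(z,\zeta y)$ preserves the complex graph of $\varphi'$. It acts on the solutions without changing $x$.

**4.1. LEMMA.** *For generic $(w,b)$ the solutions of (2.1) are finite in number and simple, and all their $y_i$ are nonzero. If $N_0$ is their number, then $\deg(\varphi,A)=N_0/|\Gamma|$.*

*Proof.* The map $(t,w)\mapsto(\eta,w)\in L^\perp\times(\mathbb C^*)^m$ has finite fibres. So the part of $T$ where some $\eta_i$ vanishes has dimension less than $d$, and it misses the generic fibre of $\pi$.

The rest of $T$ is parametrized by $(t,\eta)$ through $w_i=\eta_i/y_i$, so it is irreducible of dimension $d$. The equations $A^T\eta=0$ have independent differentials there, as one sees by varying $w$. By Sard's theorem the generic fibre is finite and simple. By irreducibility, $\deg(\varphi,A)$ is the number of distinct vectors $x$, or equivalently $z$, in that fibre.

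Consider pairs of solutions $t,t'$ with the same data, with $z=z'$ and with all $y_i,y_i'$ nonzero. Each $(t_i,t_i')$ lies on a component of the curve $\{z=z'\}\subset C\times C$. Fix these components, and let $S$ be the set of indices for which $y'/y$ is a constant $\zeta_i$ on the component. Then $\zeta_i\in\Gamma$.

For $i\notin S$, the values $\eta_i,\eta_i'$ determine $(t_i,t_i',w_i)$ up to finitely many choices. For $i\in S$ one parameter remains free, but $\eta_i'=\zeta_i\eta_i$. The pairs therefore form a family of dimension at most

$$|S|+2(m-n)-\operatorname{rk}^*S=d-\operatorname{rk}S^c .$$

This family can meet the generic fibre only if $S^c=\emptyset$ and $\operatorname{diag}(\zeta_i)$ preserves $L^\perp$. By connectedness the $\zeta_i$ are then equal. Hence the solutions with a given $x$ form one orbit of $\Gamma$, and the action is free. □

**4.2. THEOREM.** *Let $A$ be connected and let $\varphi$ be a kernel.*

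*(a) We have $\deg(\varphi,A)\ge2^{m-n}\tau(A)$, with equality in Example 2.2.*

*(b) If (A) holds, then $\deg(\varphi,A)\ge2^{m-1}\tau(A)$, with equality for $\sqrt{1+z^2}$.*

*(c) If (A) holds and $m\ge n+2$, then equality holds in (b) exactly when $\varphi(z)=\sqrt{a^2+(z-z_0)^2}+\mathrm{const}$ for some $a>0$ and real $z_0$.*

*Proof.* The stated equalities follow from Example 3.3 and Lemma 4.1. Indeed, $\Gamma$ is trivial in Example 2.2. For the kernels in (c), $\Gamma=\{\pm1\}$ and the ends have the same types as in Example 2.1.

Let $p$ be the degree of $y$ on $\bar C$, and let $q$ be the sum of $\alpha(e)$ over the horizontal ends of nonzero height. Since $\varphi'(z)\to\pm1$ as $z\to\pm\infty$, both $1$ and $-1$ are heights. So is every element of $\Gamma$. Thus $q\ge2$ and $q\ge|\Gamma|$. We claim that

$$(4.1)\qquad N_0\ge p^nq^{m-n}\tau(A),$$

and that the inequality is strict if there is an oblique end or a horizontal end of height $0$.

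Fix generic $(w,b)$. The data $(w,b/\delta)$ are generic for all small $\delta\ne0$. For a basis $B$, put $x=\xi/\delta$ and write their system as

$$w_i(a_i^T\xi-b_i)=\delta z(t_i)\ \ (i\in B),\qquad \frac{w_j(a_j^T\xi-b_j)}{z(t_j)}=\delta\ \ (j\notin B),\qquad A^T\eta=0 .$$

At $\delta=0$ the first equations give a vertex $\xi_B$, and $a_j^T\xi_B\ne b_j$ for $j\notin B$. For each $j\notin B$ let $t_j$ be a horizontal end $e_j$ of nonzero height. With $M$ as in Section 3, the last equations become

$$y(t_i)=-w_i^{-1}\sum_{j\notin B}M_{ji}w_jy(e_j),\qquad i\in B.$$

By connectedness each right-hand side is a nonconstant function of $w$. It therefore has $p$ distinct preimages in $C$. We obtain $p^n$ isolated solutions of a holomorphic system, each of multiplicity $\prod_{j\notin B}\alpha(e_j)$. They persist for small $\delta\ne0$ and then lie in $C^m$. Summing over the $e_j$ and over $B$ proves (4.1).

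If an end has height $0$, take it for every $t_j$. For every $t_i$ take the real point of $C$ where $\varphi'=0$. This is one more isolated solution, so (4.1) is strict.

If no end has height $0$, then $N_0=N(\varphi,A)$. The tuples whose non-horizontal ends are indexed by a basis contribute $p^nq^{m-n}\tau(A)$ to (3.2). An oblique end $e$ gives the further positive term of $(e,\dots,e)$. The claim is proved.

If $p\ge2$, then Lemma 4.1 and (4.1) give

$$(4.2)\qquad \deg(\varphi,A)\ge p^n\,q^{m-n-1}\,\frac q{|\Gamma|}\,\tau(A)\ge2^{m-1}\tau(A).$$

If $p=1$, then $z=Q(y)$ with $Q$ rational. The identity $Q(\varphi'(z))=z$ gives $Q'(0)\ne0$, so $\Gamma$ is trivial, and (4.1) yields the bound $2^{m-n}\tau(A)$. This proves (a).

Let $e$ be the end reached as $z\to+\infty$ along the real graph, and let $\nu$ be the order of vanishing of $1-y$ at $e$. Then $1-\varphi'(z)$ has the exact order $z^{-\nu/\alpha(e)}$. Assumption (A) gives $\int_0^\infty(1-\varphi')\le\varphi(0)$. Hence $p\ge\nu>\alpha(e)\ge1$, and (4.2) proves (b).

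Finally, suppose that equality holds in (b) and $m\ge n+2$. Then $p=q=|\Gamma|=2$, and (4.1) is an equality. So $z$ has only two poles, and $y^2=Q(z)$ with $Q$ rational of degree $2$. Since $\nu\ge2$, the function $1-Q$ has a double zero at infinity. Thus $1/(1-Q)$ is a quadratic polynomial. At the real zero $z_0$ of $\varphi'$, the function $Q$ has a double zero. Therefore $1/(1-Q)=1+(z-z_0)^2/a^2$, where $a^2>0$ because $0\le Q<1$ on $\mathbb R$. Integration gives (c). □

## 5. THE GALOIS GROUP

In this section $\varphi(z)=\sqrt{1+z^2}$, the matrix $A$ is connected and $m\ge3$. The map $y:C\to\mathbb C\setminus\{\pm1\}$ is an unramified double cover, and $dy/dz=s^{-3}$. So $T$ is smooth, with local coordinates $(\eta,w)$. Since $\lambda(\{i,j\})\ge1$, we have the following property.

(5.1) *No two distinct coordinates are proportional both on $L$ and on $L^\perp$.*

Let $W$ be the set of triples $(t,t',w)$ such that $(t,w)$ and $(t',w)$ lie in one fibre of $\pi$ and all $y_i,y_i'$ are nonzero. Let $W_S$ be the part where $\{i:z_i=z_i'\}=S$. With $\rho=r-r'$, the triple $(\rho,\eta,\eta')$ lies in the $d$-dimensional space $\Lambda=L\times L^\perp\times L^\perp$. Define $\Phi:C\times C\to\mathbb C^2$ and $\chi_i:\Lambda\to\mathbb C^2$ by

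$$\Phi=\big((z-z')y,\ (z-z')y'\big),\qquad \chi_i=(\rho_i\eta_i,\ \rho_i\eta_i').$$

On $W$ we have $\Phi(t_i,t_i')=\chi_i$ and $w_i=\eta_i/y_i$. Over $\Lambda$, therefore, the equations of $W$ separate by coordinates.

**5.1. LEMMA.** *Let $\Theta\subset\mathbb C^2$ be an algebraic curve containing no line through the origin. Let $Z_i(\Theta)$ be the union of the components of $\chi_i^{-1}(\Theta)$ other than $\{\rho_i=0\}$. If $j\ne i$ and $\Theta'$ is any algebraic curve, then $Z_i(\Theta)\cap\chi_j^{-1}(\Theta')$ has dimension at most $d-2$.*

*Proof.* A component of $Z_i(\Theta)$ is defined by an irreducible polynomial in $\rho_i,\eta_i,\eta_i'$. This polynomial involves $\rho_i$, since otherwise $\Theta$ would contain a line through the origin. It involves $\eta_i$ or $\eta_i'$, since otherwise $\Theta$ would be the whole plane. By (5.1) it is not a polynomial in $\rho_j,\eta_j,\eta_j'$. Hence the two hypersurfaces share no component. □

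**5.2. LEMMA.** *(a) We have $\dim W_S\le d-\lambda(S)$. If $i\notin S$ and $\Theta$ is as in Lemma 5.1, then the part of $W_S$ where $\chi_i\in\Theta$ has dimension at most $d-\lambda(S)-1$.*

*(b) The set $W_\emptyset$ has exactly one component of dimension $d$.*

*Proof.* (a) The fibres of $\Phi$ over $(\mathbb C^*)^2$ are finite. Indeed, on a curve in such a fibre, $y'/y$ would be constant and $y$ nonconstant. At a zero of $y$ on its compactification we would have $z=z'=0$, and so $\Phi=0$.

Hence a point of $\Lambda$ determines $(t_i,t_i',w_i)$ up to finitely many choices for $i\notin S$. For $i\in S$ one parameter is free, but $\rho_i=0$ and $\eta_i'=\pm\eta_i$. This gives

$$\dim W_S\le|S|+(n-\operatorname{rk}S)+2(m-n)-\operatorname{rk}^*S=d-\lambda(S).$$

For fixed $(\eta,\eta')$, the condition $\chi_i\in\Theta$ leaves finitely many values of $\rho_i\ne0$. This lowers the bound by one.

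(b) Choose a curve $\Delta$, containing both axes, outside which $\Phi$ is a finite unramified covering. Let $\Theta$ be the union of its components that are not lines through the origin. Over $U=\Lambda\setminus\bigcup_j\chi_j^{-1}(\Delta)$, the set $W_\emptyset$ is a covering with fibre $\prod_j\Phi^{-1}(\chi_j)$. Every $d$-dimensional component of $W_\emptyset$ dominates $\Lambda$. It is therefore enough to show that the monodromy is transitive on this product.

Fix a generic base point and an index $i$. Draw through the base point a line $\ell$ with a fixed direction $(\rho^0,0,0)$, where $\rho_i^0\ne0$. By Lemma 5.1, $\ell$ misses $Z_i(\Theta)\cap\chi_j^{-1}(\Delta)$ for all $j\ne i$.

The map $\chi_i$ sends $\ell$ isomorphically onto a line through the origin with generic slope $\kappa$. Over this line, $\Phi$ is the function $(z-z')y$ on the curve $\{y'=\kappa y\}$. That curve is irreducible, with function field

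$$\mathbb C\big(y,\sqrt{1-y^2},\sqrt{1-\kappa^2y^2}\big).$$

The poles of $(z-z')y$ are simple. Over $y=\pm1$, $y=\pm1/\kappa$ and $y=\infty$, exactly one of $z,z',y$ has a pole, and it has order one.

Take standard loops in $\ell$ around the points of $\ell\setminus U$. They act transitively on the $i$th factor, by irreducibility. Their product acts trivially on it, because the poles are simple. Only the loops around $Z_i(\Theta)$ and the single loop around $\rho_i=0$ can act nontrivially on that factor. The product relation lets us omit the latter loop.

Thus the loops around $Z_i(\Theta)$ act transitively on the $i$th factor. They act trivially on all other factors, by the choice of $\ell$. Since $i$ was arbitrary, (b) follows. □

**5.3. LEMMA.** *The monodromy of $\pi$ induces a transposition on the set of values of $x$.*

*Proof.* Put $h_i=w_i^2/s_i^3$ and $P(h)=\det(A^T\operatorname{diag}(h)A)$. Up to a nonvanishing factor, $P(h)$ is the Jacobian of $\pi$. Its zero set $R\subset T$ consists of the points at which some nonzero $\rho\in L$ has $k=(h_i\rho_i)_i\in L^\perp$.

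*Step 1: generic points of the components of $R$.* For fixed $\eta$, the function $h_i^2=(w_i^2-\eta_i^2)^3/w_i^2$ is nonconstant and depends on $w_i$ alone. So $P(h)$ cannot vanish on an open set of vectors $w$. Hence $R$ is a hypersurface, and none of its components lies over a proper subspace of $L^\perp$. At a generic point of any component we therefore have:

(i) all $\eta_i$ are nonzero, and the only sign changes of $\eta$ that lie in $L^\perp$ are $\pm\eta$.

Where all $\eta_i$ are nonzero, $h_i=\eta_i^2/(s_i^3-s_i)$. The map to $(\eta,h)$ thus has finite fibres. It is a local isomorphism unless some $\eta_i^2/h_i$ belongs to a fixed finite set. By dimension, each component of $R$ dominates the product of $L^\perp$ with a component of $\{P=0\}$. On such a product $\eta_i^2/h_i$ is nonconstant. The polynomial $P$ has degree at most one in each variable, so it is square-free. Hence, generically:

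(ii) the Jacobian vanishes to first order along $R$.

The vectors $h\in(\mathbb C^*)^m$ that admit a $\rho$ with nonempty zero set $S$ satisfy $h_i=k_i/\rho_i$ outside $S$. They form a set of dimension at most

$$(n-\operatorname{rk}S)+(m-n-\operatorname{rk}^*S)-1+|S|=m-1-\lambda(S)\le m-2 .$$

Hence, generically:

(iii) $\rho$ and $k$ have no zero entries.

*Step 2: a branch hypersurface.* Let $\Omega$ be the set of $(w,b)$ satisfying (R) with $c=0$. By Step 1 in the proof of Theorem 3.2, $\pi$ is proper with finite fibres over $\Omega$.

Take a generic $(\rho,k)\in L\times L^\perp$, and put $w_i=\sqrt{k_i/\rho_i}$, $b=0$, $z_i=0$ and $s_i=1$. This is a point of $R$. By (5.1), the rational functions $k_i/\rho_i$ lie in distinct square classes of $\mathbb C(L\times L^\perp)$. Their square roots are therefore linearly independent, and so are the reciprocals of these roots. Thus $(w,0)\in\Omega$.

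Consequently $\pi(R)\cap\Omega$ contains an irreducible hypersurface $Y$. Fix a generic point of $Y$. Every critical point above it satisfies (i)–(iii). By (ii), $\pi$ has there the local form $(v_1,\dots,v_d)\mapsto(v_1^2,v_2,\dots,v_d)$. In particular, the image of $d\pi$ is the tangent hyperplane of $Y$.

*Step 3: the critical points above this point.* Put $\psi(z)=z^3+2z$. Differentiating $\eta_i=w_iy(w_ir_i)$ gives

$$d\eta_i=h_i\big(dr_i+\psi(z_i)\,dw_i/w_i^2\big).$$

We have $\langle\rho,d\eta\rangle=0$ and $\langle k,dr\rangle=-\langle k,db\rangle$. The tangent hyperplane of $Y$ is therefore

$$\sum_ik_i\big(db_i-\psi(z_i)\,dw_i/w_i^2\big)=0 .$$

By (iii), two critical points $t,t'$ above our point satisfy $\psi(z_i)=\psi(z_i')$ for all $i$.

Suppose that such a pair with $z\ne z'$ exists over the generic points of $Y$. These pairs fill a subset of dimension at least $d-1$ of some $W_S$ with $S^c\ne\emptyset$. For $i\notin S$, the point $(t_i,t_i')$ lies on the curve

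$$z^2+zz'+z'^2+2=0 .$$

Each component of this curve has a point with $z=0$, and there $y=0\ne y'$. So $y'/y$ is nonconstant on each component. The closure $\Theta$ of the image of this curve under $\Phi$ thus contains no line through the origin, and $\chi_i\in\Theta$ for all $i\notin S$.

The dimension of our set of pairs is then at most $d-2$. This follows from Lemma 5.1 if $S=\emptyset$, and from Lemma 5.2(a) otherwise. We have a contradiction.

Hence $z=z'$, and (i) gives $y'=\pm y$. There are exactly two critical points above our point, and $\Gamma=\{\pm1\}$ exchanges them. A small loop around $Y$ swaps two solutions near the first, swaps their images under $\Gamma$ near the second, and fixes all other solutions. On the values of $x$ this is a transposition. □

**5.4. THEOREM.** *Let $\varphi(z)=\sqrt{1+z^2}$, let $A$ be connected with $m\ge3$, and put $D=2^{m-1}\tau(A)$. Then the Galois group of $x_\varepsilon$ over $\mathbb C(w,b)$ is the symmetric group $S_D$.*

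*Suppose also that $A$ and $\varepsilon$ are rational. Then, for all rational $(w,b)$ outside a thin set in the sense of [10], every residual $f_i(x_\varepsilon)$ has degree $D$ over $\mathbb Q$ and Galois group $S_D$. For such data no residual can be expressed by radicals.*

*Proof.* There are $D$ values of $x$, by Theorem 4.2, and the Galois group is their monodromy group [8]. By Lemma 5.2(a), two solutions in a generic fibre with different $x$ differ in every $z_i$. By Lemma 5.2(b), the monodromy is transitive on such ordered pairs. A doubly transitive group that contains a transposition is the full symmetric group, so Lemma 5.3 gives the first assertion.

For rational $A$ and $\varepsilon$, the $D$ distinct values of a residual are the roots of a polynomial over $\mathbb Q(w,b)$. Its Galois group contains the monodromy group and is therefore $S_D$. By Hilbert's irreducibility theorem [10, Chapter 3], this group is preserved under all rational specializations outside a thin set. Finally $D\ge5$, so $S_D$ is not solvable. □

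**5.5. EXAMPLE.** Suppose that $m>n\ge1$ and all maximal minors of $A$ are nonzero. Then $D=2^{m-1}\binom mn$. Fitting a line to ten generic points, with generic row scalings, gives $D=23040$. For $m=2$ and $n=1$ we get $D=4$, so the hypothesis $m\ge3$ is needed for the statement about radicals.

**5.6. EXAMPLE.** Consider $\sum w_{ij}|x_i-x_j-b_{ij}|$, summed over the $m\ge3$ edges of a 2-connected graph, with one vertex fixed at zero. The smoothed minimizer has degree $2^{m-1}$ times the number of spanning trees, and its Galois group is the full symmetric group.
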